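# The Minimax Rate Under Mean-Shift Contamination with Unknown Covariance: Transitions at 1/3 and 7/15

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical limits of estimating the mean of a $d$-dimensional Gaussian with unknown covariance when an $\alpha$-fraction of the samples have arbitrarily shifted means. Diakonikolas et al. (2026a) gave a quasi-polynomial time estimator for this problem and asked whether its sample complexity can be lowered to the information-theoretic limit. For error $\epsilon$, that limit was only known to lie between $d+2^{\Omega(1/\epsilon^2)}$ and $d\cdot2^{O(1/\epsilon^2)}$.

We determine the minimax error up to constant factors for all sample sizes $n\ge Cd$, uniformly over rates $\alpha$ bounded away from $1/2$. For fixed $\alpha\in(0,1/2)$ it is
$$(d/n)^{1/q}+(\log n)^{-1/2},$$
where $q=8$ for $\alpha\le1/3$, $q=16$ for $1/3<\alpha\le7/15$, and $q=24$ for $\alpha>7/15$. If there are at most $k$ distinct shifts, for a fixed $k\ge6$, the logarithmic term becomes $n^{-1/(4k+4)}$. The lower bounds apply to all estimators. The matching estimator needs only an upper bound below $1/2$ on $\alpha$, but is not computationally efficient.

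**Keywords:** mean estimation, mean-shift contamination, minimax lower bounds

## 1. Introduction

In the contamination model of Huber (1964), an $\alpha$-fraction of the data is arbitrary. For small $\alpha$, the minimax error for a Gaussian mean is then of order $\sqrt{d/n}+\alpha$ (Chen et al., 2018), which does not vanish as $n$ grows. Consistency becomes possible when the outliers are translates of the clean distribution. This *mean-shift* model is motivated by large-scale testing (Efron, 2004; Cai and Jin, 2010).

Kotekal and Gao (2025) found its univariate minimax rate. Diakonikolas et al. (2025) gave an efficient high-dimensional estimator for identity covariance, and Diakonikolas et al. (2026b) studied other known base distributions. We consider the version with unknown covariance.

**Definition 1 (Mean-Shift Mixtures)** *For $\alpha\in[0,1/2)$, the class $\mathcal M_d(\alpha)$ consists of the distributions $D=\nu*\mathcal N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma\succ0$ and $\nu=(1-\alpha)\delta_\mu+\alpha Q$ for a probability measure $Q$. We call $\mu$ the clean mean. In the subclass $\mathcal M_{d,k}(\alpha)$, the measure $Q$ is supported on at most $k$ points.*

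*The minimax error $\mathfrak R(n,d,\alpha)$ is the infimum of all $\epsilon$ for which some estimator, given $n$ i.i.d. samples from any $D\in\mathcal M_d(\alpha)$, satisfies $\|\hat\mu-\mu\|\le\epsilon\sqrt{\|\Sigma\|_2}$ with probability at least $2/3$. We write $\mathfrak R_k$ for the same quantity over $\mathcal M_{d,k}(\alpha)$.*

Diakonikolas et al. (2026a) take $Q$ uniform on a finite multiset. The resulting mixtures are dense in total variation, so the minimax errors are the same.

For small $\alpha$, their algorithm uses $2^{O(\log d/\epsilon)^8}$ samples, and their first open problem is to reach the information-theoretic limit. The upper bound they record for that limit runs a univariate estimator over a cover of the sphere, and has error $O(1/\sqrt{\log(n/d)})$. Their second open problem concerns the contamination rate. Their algorithm relies on a certificate that turns closeness $\eta$ to a Gaussian into error $O(\eta^{1/4})$, and the certificate requires $\alpha<1/3$.

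Our main result identifies the limit. It shows that the fourth root and the threshold $1/3$ both govern the accuracy of every estimator.

**Theorem 2 (Minimax Rate)** *Fix $\bar\alpha<1/2$. With $a=(\alpha-\frac13)_+$ and $b=(\alpha-\frac7{15})_+$, define*
$$\Psi_\alpha(\eta)=\eta+\alpha^{3/4}\eta^{1/4}+a^{1/3}\eta^{1/6}+a^{5/8}\eta^{1/8}+b^{3/10}\eta^{1/10}+b^{7/12}\eta^{1/12}.$$
*For all $d\ge1$, $n\ge Cd$ and $\alpha\in[0,\bar\alpha]$,*
$$\mathfrak R(n,d,\alpha)\asymp\Psi_\alpha\big(\sqrt{d/n}\big)+\frac{\alpha}{\sqrt{\log(e+\alpha^2n)}},$$
*where $C$ and the implied constants depend only on $\bar\alpha$. The lower bound holds even if $\frac12I\preceq\Sigma\preceq I$. The upper bound holds for the stronger loss $\|\Sigma^{-1/2}(\hat\mu-\mu)\|$, and is attained by an estimator that is given $\bar\alpha$ but not $\alpha$.*

For fixed $\alpha$ and small $\epsilon$, the sample complexity is therefore as follows.

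| Contamination rate | Samples needed for error $\epsilon$ |
|---|---|
| $0<\alpha\le1/3$ | $\Theta(d/\epsilon^{8})+2^{\Theta(1/\epsilon^2)}$ |
| $1/3<\alpha\le7/15$ | $\Theta(d/\epsilon^{16})+2^{\Theta(1/\epsilon^2)}$ |
| $7/15<\alpha<1/2$ | $\Theta(d/\epsilon^{24})+2^{\Theta(1/\epsilon^2)}$ |

So the exponential cost is added to the dimension term and does not multiply it. The dimension term changes its exponent twice before the breakdown point, and neither change is visible in one dimension. The terms with $\eta^{1/6}$ and $\eta^{1/10}$ describe the transitions. They dominate $\Psi_\alpha(\eta)$ when $\eta^{1/4}\le a\le\eta^{1/7}$ and when $\eta^{1/12}\le b\le\eta^{1/17}$, respectively.

Six shifts are enough to produce $\Psi_\alpha$. With a bounded number of shifts, the whole rate is polynomial.

**Theorem 3 (Finitely Many Shifts)** *Fix $k\ge6$ and $0<\underline\alpha\le\bar\alpha<1/2$. For all $d\ge1$, $n\ge Cd$ and $\alpha\in[\underline\alpha,\bar\alpha]$,*
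$$\mathfrak R_k(n,d,\alpha)\asymp\Psi_\alpha\big(\sqrt{d/n}\big)+n^{-1/(4k+4)},$$
*with constants depending only on $k,\underline\alpha,\bar\alpha$.*

The closest results on finite mixtures concern the entire mixing measure, with bounded centers. Wu and Yang (2020) treat one dimension, and Doss et al. (2023) treat high dimensions with known covariance. Bui (2026) obtains sharp dimension-dependent rates with unknown common covariance, such as $(d/n)^{1/8}$ for two components. Our target is the mean of a majority component, and the shifts may be unbounded. For $k\ge6$, the exponent of $d/n$ is set by the weight of that component and does not depend on $k$.

### 1.1. Technical Overview

**Hiding the Mean in a Random Direction** We use the hidden-direction construction of Diakonikolas et al. (2017). Let $Z$ have an atom of mass $1-\alpha$ at $t\ne0$ and share its first $2m-1$ moments with a standard Gaussian $G$. Place $\sqrt sZ+\sqrt{1-s}\,G$ along a random direction, which is allowed because $\Sigma$ is unknown. The clean mean has norm $\sqrt s|t|$, yet about $d/s^{2m}$ samples are needed to tell the data from $\mathcal N(0,I)$. Diakonikolas et al. (2022) used a related three-moment construction for a computational lower bound with arbitrary outliers.

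**The Two Thresholds** The largest atom compatible with given moments is described by the Christoffel function (Akhiezer, 1965). This function also underlies Lemma 14 of Diakonikolas et al. (2026a) and the hard instances of Dagan and Feldman (2020). Matching $4$, $8$ and $12$ Gaussian moments limits an atom to mass $2/3$, $8/15$ and $16/35$. So one can take $m=2$, $4$ or $6$ in the three ranges of $\alpha$. Near a threshold some atoms of $Z$ escape to infinity, and tracking them gives the powers of $a$ and $b$.

**A Sharp Certificate from Bounded Statistics** With $n$ proportional to $d$, fourth moments cannot be estimated uniformly over directions, but distribution functions can. We therefore bound the clean mean of a univariate mixture in terms of its Kolmogorov distance $\eta$ to a Gaussian. Testing against damped squares of polynomials gives a Christoffel inequality in which degree $j$ is discounted by $s^j/(s^j+\eta)$. This one inequality yields all the terms of $\Psi_\alpha$.

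**Deconvolving in Few Directions** After the Gaussian reweighting of Diakonikolas et al. (2025, 2026a), all marginals orthogonal to some subspace of dimension $d^{3/4}$ are nearly Gaussian. We know $\Sigma$ only up to constant factors, so we cannot read this subspace off the second moments. We search instead for any subspace with that property. The certificate handles its orthogonal complement. Inside the subspace, fresh samples and deconvolution give the univariate rate.

### 1.2. Open Problems

Our constants deteriorate as $\alpha\to1/2$, a regime that Kotekal and Gao (2025) resolve in one dimension. We also do not determine the rate when $k$ grows with $n$, or the minimax rate for estimating $\Sigma$ when $n$ is close to $d$.

## 2. Preliminaries

Throughout, $\rho=\sqrt{d/n}$ is at most a small constant, $\alpha\le\bar\alpha$, and $G\sim\mathcal N(0,1)$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\bar\alpha$, and on $k,\underline\alpha$ where these appear. For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients.

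We write $d_K$ for Kolmogorov distance. For a subspace $V$, let $d_V(D,D')$ be the supremum over unit $v\in V$ of the Kolmogorov distance between the marginals along $v$. Put $d_H=d_{\mathbb R^d}$. For a weight $w>0$, let $D^w$ be the probability measure proportional to $w\,dD$.

Let $h_j(z)=\mathbb E(z+iG)^j/\sqrt{j!}$ be the orthonormal Hermite polynomials. We use the standard facts
$$\mathbb Eh_j(\sqrt sz+\sqrt{1-s}\,G)=s^{j/2}h_j(z),\qquad \mathbb Eh_j(z+G)=\frac{z^j}{\sqrt{j!}},\qquad|h_j(z)|\le2^j(|z|^j+1).\tag{1}$$
Set $K_l(t)=\sum_{j\le l}h_j(t)^2$. Expanding gives $K_0=1$ and
$$\begin{aligned}
K_2(t)&=\tfrac32+\tfrac12t^4,\\
K_4(t)&=\tfrac{15}8+\tfrac1{24}t^4\big((t^2-4)^2+14\big),\\
K_6(t)&=\tfrac{35}{16}+\tfrac1{720}t^4\big((t^4-12t^2+35)^2+11t^4+350\big).
\end{aligned}\tag{2}$$
In particular, $K_l(t)\ge K_l(0)+t^4/3$ for $l=2,4,6$. The numbers $\alpha_l=1-1/K_l(0)$ are
$$\alpha_0=0,\qquad\alpha_2=\tfrac13,\qquad\alpha_4=\tfrac7{15},\qquad\alpha_6=\tfrac{19}{35}>\tfrac12.$$
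Put $t_m=(\alpha-\alpha_{m-2})_+^{1/2}$ for $m=2,4,6$ and $t_m=(\alpha-\alpha_{m-1})_+^{1/4}$ for $m=3,5$. Then
$$\Psi_\alpha(\eta)=\eta+\sum_{m=2}^6\psi_m(\eta),\qquad\psi_m(\eta)=t_m\,(t_m^2\eta)^{1/(2m)}.$$

**Fact 4 (Gauss Quadrature; see Akhiezer, 1965)** *Let $\Lambda$ be a linear functional on real polynomials with $\Lambda(q^2)>0$ for all nonzero $q$ of degree less than $m$. Let $\pi$ have degree $m$ and satisfy $\Lambda(\pi q)=0$ for all such $q$. Then $\pi$ has $m$ simple real zeros, and a positive measure on these zeros agrees with $\Lambda$ up to degree $2m-1$. Its nodes and weights depend continuously on $\Lambda(1),\dots,\Lambda(z^{2m-1})$.*

**Fact 5 (Weighted VC Inequality)** *Let $\hat D$ be the empirical measure of $n$ samples from $D$. Suppose that $\mathbb E_Dw^2\le W(\mathbb E_Dw)^2$ and $\dim V\le p$. With probability at least $0.99$, $d_V(\hat D^w,D^w)\le C\sqrt{Wp/n}$ for an absolute constant $C$.*

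The next two lemmas are proved in Appendix A, where we also derive Fact 5 from its usual form.

**Lemma 6 (Damped Test Functions)** *Let $A=\nu*\mathcal N(0,\sigma^2)$ and $A'=\nu'*\mathcal N(0,\sigma^2)$ be distributions on $\mathbb R$, with $0<\sigma\le1$. Let $f$ be any translate of $P(z)e^{iTz-z^2/4}$, where $\deg P\le\ell$ and $T\in\mathbb R$. Then*
$$\Big|\int f\,d\nu-\int f\,d\nu'\Big|\le C_\ell\,|P|\,e^{2T^2}d_K(A,A').$$

**Lemma 7 (Univariate Comparison)** *Let $A,A'\in\mathcal M_1(\alpha)$ have clean components $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\sigma'^2)$. Suppose that $d_K(A,A')\le\eta$, where $\eta>0$ is at most a small constant. Then:*

1. *$\sigma'\asymp\sigma$ and $|\mu-\mu'|\lesssim\sigma(\alpha+\eta)$.*
2. *$|\mu-\mu'|\lesssim\sigma\big(\eta+\alpha/\sqrt{\log(e+\alpha/\eta)}\big)$.*
3. *If $A,A'\in\mathcal M_{1,k}(\alpha)$, then $|\mu-\mu'|\lesssim\sigma\eta^{1/(2k+2)}$.*

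Items 2 and 3 are forms of the univariate bounds of Kotekal and Gao (2025) and Wu and Yang (2020), adapted to Kolmogorov distance and unbounded shifts.

Our lower bounds use Le Cam's method. Take two priors on instances with $\Sigma\preceq I$, such that clean means under the first are at distance at least $\Delta$ from those under the second. If the two laws of the sample have $\chi^2$-divergence at most $1/10$, their total variation distance is below $1/3$. The minimax error is then at least $\Delta/2$.

## 3. Moment-Matching Hard Instances

This section proves the dimension-dependent lower bound.

**Proposition 8 (High-Dimensional Lower Bound)** *$\mathfrak R_6(n,d,\alpha)\gtrsim\Psi_\alpha(\rho)$, even if $\frac12I\preceq\Sigma\preceq I$.*

We first construct the shifts. The polynomial $\pi$ below is the classical modification of an orthogonal polynomial by a point mass (Uvarov, 1969).

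**Lemma 9 (A Heavy Atom with Gaussian Moments)** *Let $2\le m\le6$ and $|t|\le1$, and suppose that $g:=1-(1-\alpha)K_{m-1}(t)>0$. There is a random variable $Z$ with at most $m+1$ values such that $\Pr[Z=t]\ge1-\alpha$, its first $2m-1$ moments are those of $G$, and*
$$\mathbb EZ^{2m}\lesssim1+h_m(t)^2/g,\qquad|Z|\lesssim|t|/g+g^{-1/2}.$$

**Proof** Let $\Lambda(f)=\mathbb Ef(G)-(1-\alpha)f(t)$ and $R(z)=\sum_{j<m}h_j(t)h_j(z)$. If $\deg q<m$, then $\mathbb E[R(G)q(G)]=q(t)$, and so $q(t)^2\le K_{m-1}(t)\,\mathbb Eq(G)^2$. Consequently,
$$\Lambda(q^2)\ge g\,\mathbb Eq(G)^2,\qquad\Lambda(Rq)=g\,q(t),\qquad\Lambda(h_mq)=-(1-\alpha)h_m(t)q(t).$$
Thus Fact 4 applies with $\pi=h_m+\xi R$, where $\xi=(1-\alpha)h_m(t)/g$. Let $Q_0$ be the resulting measure, and give $Z$ the law $(1-\alpha)\delta_t+Q_0$. This is a probability measure with the required moments.

On the support of $Q_0$ we have $h_m=-\xi R$. Hence
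$$\int h_m^2\,dQ_0=\xi^2\Lambda(R^2)=\xi^2gK_{m-1}(t)\le h_m(t)^2/g.$$
Since $z^{2m}-m!\,h_m(z)^2$ has degree less than $2m$, the bound on $\mathbb EZ^{2m}$ follows.

Write the monic multiple of $\pi$ as $z^m+\sum_{j\ge1}p_jz^{m-j}$. Every $p_j$ is $O(1/g)$. The polynomial $h_m$ has no term of degree $m-1$, and one of $h_m,h_{m-1}$ is odd. So $|p_1|\lesssim|h_m(t)h_{m-1}(t)|/g\lesssim|t|/g$. All zeros have modulus at most $2\max_j|p_j|^{1/j}$, which gives the bound on $|Z|$. ∎

**Lemma 10 (Hidden Direction)** *Let $Z$ be as in Lemma 9, with $|Z|\le B$ and $\mathbb EZ^{2m}\le M$ for some $B,M\ge1$. If $0<s\le1/(8B^2)$ and $8M^2(4s)^{2m}\le\rho^2/20$, then $\mathfrak R_6(n,d,\alpha)\ge\sqrt s|t|/2$.*

**Proof** For a unit vector $v$, let $D_v$ be the law of $\sqrt sZv+\mathcal N(0,I-svv^\top)$. It belongs to $\mathcal M_{d,6}(\alpha)$ and has clean mean $\sqrt s\,tv$. By (1), its likelihood ratio against $\mathcal N(0,I)$ is
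$$L_v(x)=1+\sum_{j\ge2m}c_jh_j(v^\top x),\qquad c_j=s^{j/2}\,\mathbb Eh_j(Z),$$
and $|c_j|\le2M(4s)^{j/2}B^{j-2m}$. Therefore $\chi:=\sum_jc_j^2\le8M^2(4s)^{2m}\le d/(20n)$.

Under $\mathcal N(0,I)$ we have
$$\mathbb E[L_uL_v]=1+\sum_{j\ge2m}c_j^2(u^\top v)^j\le e^{\chi(u^\top v)^2}.$$
For independent uniform unit vectors $u,v$, the even moments of $u^\top v$ are at most those of $\mathcal N(0,1/d)$. It follows that
$$1+\chi^2\big(\mathbb E_vD_v^{\otimes n}\,\big\|\,\mathcal N(0,I)^{\otimes n}\big)\le\mathbb Ee^{n\chi(u^\top v)^2}\le(1-2n\chi/d)^{-1/2}<1.1.$$
The distribution $\mathcal N(0,I)$ is itself an instance, with clean mean $0$. Le Cam's method completes the proof. ∎

**Proof of Proposition 8** The bound $\mathfrak R_6\gtrsim\rho$ is the classical one for uncontaminated data.

Fix $m$ with $t_m>0$, and take $t=ct_m$ for a small constant $c$. For even $l$ we have $1-(1-\alpha)K_l(0)=K_l(0)(\alpha-\alpha_l)$. Combining this with (2) and Lemma 9 gives two cases.

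- If $m$ is even, then $K_{m-1}(t)=K_{m-2}(0)+O(t^2)$, so $g\gtrsim t_m^2$. We may take $M\asymp t_m^{-2}$ and $B\asymp t_m^{-1}$.
- If $m$ is odd, then $K_{m-1}(t)=K_{m-1}(0)+O(t^4)$, so $g\gtrsim t_m^4$. Since $|h_m(t)|\lesssim|t|$, we may take $M\asymp t_m^{-2}$ and $B\asymp t_m^{-3}$.

Set $s=c'(t_m^2\rho)^{1/m}$ for a small constant $c'$. Lemma 10 yields $\mathfrak R_6\gtrsim\psi_m(\rho)$, provided that
$$\rho\le t_m^{2m-2}\ \ (m\text{ even}),\qquad\rho\le t_m^{6m-2}\ \ (m\text{ odd}).\tag{3}$$

If (3) fails, then $\psi_m(\rho)\le\rho^{1/(m-1)}$ for even $m$, and $\psi_m(\rho)\le\rho^{2/(3m-1)}$ for odd $m$. In each case a term already obtained is at least as large, up to a constant.

- For $m=2$, we have $\psi_2(\rho)\le\rho$.
- For $m=3,4$, we have $\alpha>1/3$. So (3) holds at index $2$, and $\psi_m(\rho)\le\rho^{1/4}\asymp\psi_2(\rho)$.
- For $m=5,6$, we have $\alpha>7/15$. So (3) holds at index $4$, and $\psi_m(\rho)\le\rho^{1/8}\asymp\psi_4(\rho)$. ∎

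The remaining terms come from one dimension. The first bound below is due to Kotekal and Gao (2025), and the second adapts the quadrature method of Wu and Yang (2020). Both are proved in Appendix B.

**Lemma 11 (Univariate Lower Bounds)** *Even if $\frac12I\preceq\Sigma\preceq I$, we have $\mathfrak R\gtrsim\alpha/\sqrt{\log(e+\alpha^2n)}$, and $\mathfrak R_k\gtrsim n^{-1/(4k+4)}$ for $\alpha\ge\underline\alpha$.*

## 4. Mean Deviation of Nearly Gaussian Mixtures

We now show that no nearly Gaussian mixture can displace its clean mean by more than those of Section 3, up to constants.

**Proposition 12 (Sharp Mean Certificate)** *Let $A=\nu*\mathcal N(0,\sigma^2)\in\mathcal M_1(\alpha)$ have clean mean $\mu$. If $d_K(A,\mathcal N(0,1))\le\eta$, where $\eta>0$ is at most a small constant, then $|\mu|\lesssim\Psi_\alpha(\eta)$.*

**Proof** Lemma 7(1) gives $|\mu|\lesssim1$ and $\sigma\asymp1$. We will use that $\sqrt{\alpha\eta}\le\eta+\alpha^{3/4}\eta^{1/4}$.

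**Variance at Least One** Suppose that $\tau=\sigma^2-1\ge0$, and write $\nu*\mathcal N(0,\tau)=(1-\alpha)\mathcal N(\mu,\tau)+\alpha Q_1$. Compare this measure with $\delta_0$ by Lemma 6. Its integrals of $ze^{-z^2/4}$ and $z^2e^{-z^2/4}$ are both $O(\eta)$.

By Cauchy–Schwarz, $\alpha Q_1$ contributes $O(\sqrt{\alpha\eta})$ to the first integral. The clean part contributes $(1-\alpha)\mu(1+\tau/2)^{-3/2}e^{-\mu^2/(4+2\tau)}$, which has order $|\mu|$. Thus $|\mu|\lesssim\eta+\sqrt{\alpha\eta}$.

**A Discounted Christoffel Inequality** From now on, let $s=1-\sigma^2\in(0,1)$ and $t=\mu/\sqrt s$. For $q=\sum_{j\le6}c_jh_j$, consider
$$f(z)=q(z/\sqrt s)^2e^{-(z-\mu)^2/4}.$$
The polynomial $P(y)=q((y+\mu)/\sqrt s)^2$ satisfies $|P|\lesssim\sum_jc_j^2s^{-j}$. Applying Lemma 6 to $\nu$ and $\mathcal N(0,s)$, we obtain
$$(1-\alpha)q(t)^2\le\int f\,d\nu\le\mathbb Eq(G)^2+C\eta\sum_jc_j^2s^{-j}.$$
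Replace $\eta$ by $C\eta$, which changes $\Psi_\alpha(\eta)$ by a constant factor. Put $\omega_j=s^j/(s^j+\eta)$, so that the right-hand side equals $\sum_jc_j^2/\omega_j$. The choice $c_j=\omega_jh_j(t)$ gives
$$\sum_{j=0}^6\omega_jh_j(t)^2\le\frac1{1-\alpha}.\tag{4}$$
Note also that
$$\omega_j\le\tfrac12\quad\Longrightarrow\quad s^j\le2\eta\,\omega_j.\tag{5}$$

The first three terms of (4) give
$$\frac{\mu^2}{s+\eta}+\omega_2h_2(t)^2\le2\alpha+\eta.\tag{6}$$
If $s\le\eta$, then $|\mu|\lesssim\eta+\sqrt{\alpha\eta}$ and we are done. Otherwise $t^2\le2(2\alpha+\eta)\le3$.

Let $\gamma_0$ be a small absolute constant. Let $l$ be the least element of $\{0,2,4,6\}$ for which $\gamma:=\alpha-\alpha_l\le\gamma_0$.

**The Case $l=0$** Here $\alpha$ and $\eta$ are both small, so $t^2\le1/2$ and $h_2(t)^2\ge1/8$. By (6) and (5), $s^2\lesssim(\alpha+\eta)\eta$. Hence $\mu^4=s^2t^4\lesssim(\alpha+\eta)^3\eta$, as required.

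**The Case $l\ge2$** Minimality of $l$ gives $t_l\ge\sqrt{\gamma_0}$, so $\psi_l(\eta)\asymp\eta^{1/(2l)}$. For $j\le l$ we have $\omega_j\ge1-\eta s^{-l}$. Also $1/(1-\alpha)-K_l(0)\le5\gamma_+$. So (2) and (4) imply, with an absolute constant $C$,
$$\frac{t^4}3+\sum_{l<j\le6}\omega_jh_j(t)^2\le5\gamma_++C\eta s^{-l}.\tag{7}$$

If $\gamma\le\eta s^{-l}$, then $\mu^{2l}=s^lt^{2l}\lesssim s^lt^4\lesssim\eta$, so $|\mu|\lesssim\psi_l(\eta)$.

Otherwise $\gamma>0$, which forces $l\le4$, and the right-hand side of (7) is $O(\gamma)$. For small $\gamma_0$, this places $t$ in a neighborhood of zero where $h_{l+1}(t)^2\gtrsim t^2$ and $h_{l+2}(t)^2\gtrsim1$. It also forces $\omega_{l+2}\le1/2$. By (7) and (5),
$$t^4\lesssim\gamma,\qquad\omega_{l+1}t^2\lesssim\gamma,\qquad s^{l+2}\lesssim\gamma\eta.$$
Recall that $\gamma=t_{l+2}^2=t_{l+1}^4$. If $\omega_{l+1}\ge1/2$, then $t^2\lesssim\gamma$, and so $|\mu|=|t|\sqrt s\lesssim\psi_{l+2}(\eta)$. If $\omega_{l+1}<1/2$, then (5) gives $s^{l+1}t^2\lesssim\gamma\eta$, and
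$$\mu^{2l+2}=s^{l+1}t^2\cdot t^{2l}\lesssim\gamma^{1+l/2}\eta=\psi_{l+1}(\eta)^{2l+2}.$$
This concludes the proof of Proposition 12. ∎

## 5. Reweighting and Nearly Gaussian Subspaces

To apply the certificate, we need nearly Gaussian marginals outside a small subspace. The weight and the trace argument below follow Diakonikolas et al. (2025, 2026a). We assume only spectral bounds on $\Sigma$, because normalizing it in Frobenius norm would take order $d^2$ samples.

**Lemma 13 (Reweighted Mixture)** *Let $D\in\mathcal M_d(\alpha)$ satisfy $C_0^{-1}I\preceq\Sigma\preceq C_0I$ and $\|\mu\|\le C_0$. Put $\lambda=d^{-1/2}$, $w(x)=e^{-\lambda\|x\|^2/2}$ and $J=(I+\lambda\Sigma)^{-1}$. With constants depending on $C_0$:*

1. *$\mathbb E_Dw^2\lesssim(\mathbb E_Dw)^2$.*
2. *$D^w$ is a mean-shift mixture with clean component $\mathcal N(J\mu,J\Sigma)$ and contamination rate at most $\alpha(1+O(\lambda))$.*
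3. *Some subspace $U$ of dimension $\lceil d^{3/4}\rceil$ satisfies $d_{U^\perp}\big(D^w,\mathcal N(J\mu,J\Sigma)\big)\lesssim\alpha d^{-1/8}$.*

**Proof** Completing the square gives
$$w\cdot\mathcal N(z,\Sigma)=(\det J)^{1/2}\beta(z)\,\mathcal N(Jz,J\Sigma),\qquad\beta(z)=e^{-\lambda z^\top Jz/2}\le1.$$
We have $1/\beta(\mu)=1+O(\lambda)$. The new contamination rate is at most $\alpha/((1-\alpha)\beta(\mu)+\alpha)\le\alpha/\beta(\mu)$, which proves item 2.

Let $\sigma_i$ be the eigenvalues of $\Sigma$. The same identity with $2\lambda$ in place of $\lambda$ gives
$$\frac{\mathbb E_Dw^2}{(\mathbb E_Dw)^2}\lesssim\prod_i\frac{1+\lambda\sigma_i}{\sqrt{1+2\lambda\sigma_i}}\le\prod_i\sqrt{1+\lambda^2\sigma_i^2}\lesssim1,$$
which is item 1.

For item 3, let $Y=J(z-\mu)$, where $z$ has law proportional to $\beta\,d\nu$. Then $\Pr[Y\ne0]\lesssim\alpha$ and
$$\mathbb E\|Y\|^2\lesssim\alpha\sup_z\beta(z)\|z-\mu\|^2\lesssim\alpha\sqrt d.$$
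Let $U$ be spanned by the top $\lceil d^{3/4}\rceil$ eigenvectors of $\mathbb EYY^\top$. Every unit $v\perp U$ has $\mathbb E(v^\top Y)^2\lesssim\alpha d^{-1/4}$. Cauchy–Schwarz gives $\mathbb E|v^\top Y|\lesssim\alpha d^{-1/8}$. Finally, $v^\top J\Sigma v\asymp1$, and shifting a Gaussian of constant variance by $y$ moves it by $O(|y|)$ in Kolmogorov distance. ∎

## 6. Proof of the Main Theorems

The lower bounds in Theorems 2 and 3 follow from Proposition 8 and Lemma 11.

For the upper bounds we use three batches of $n$ samples, which affects only constants. A *fit* to a list of constraints is a member of $\mathcal M_d(\alpha')$ that satisfies them, where $\alpha'$ is the least multiple of $1/n$ for which one exists. If there is no fit, the estimator outputs $0$.

**Algorithm 1: Minimax Mean Estimation**

**Input:** empirical measures $\hat D_1,\hat D_2,\hat D_3$ of the three batches. Let $C_1,C_2$ be sufficiently large constants, chosen in this order.

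1. *Coarse normalization.* Find a fit $D_0$ to the constraint
$$d_H(\,\cdot\,,\hat D_1)\le C_1\rho.\tag{8}$$
Change coordinates affinely so that its clean component is $\mathcal N(0,I)$.
2. *Subspace identification.* Let $w$ be as in Lemma 13 and $p=\lceil d^{3/4}\rceil$. Choose a $p$-dimensional subspace $V$ and a nondegenerate Gaussian $\Gamma$ that minimize $d_{V^\perp}(\hat D_2^w,\Gamma)$ to within $\rho$.
3. *Final fit.* Find a fit $D'$ to (8) together with
$$d_H\big((D')^w,\hat D_2^w\big)\le C_2\rho,\qquad d_V(D',\hat D_3)\le C_1\sqrt{p/n}.\tag{9}$$
4. **Return** the clean mean of $D'$ in the original coordinates.

The constants leave slack in the constraints, so all choices can be made measurably from fixed countable dense families.

**Proof of the upper bound in Theorem 2** We may assume that $\alpha$ is a multiple of $1/n$, after slightly increasing $\bar\alpha$. Indeed, rounding up adds $O(\rho)$ to the claimed rate, and a further $O(n^{-3/10})$ only when $\alpha\ge1/4$. Both are absorbed.

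By Fact 5, the true distribution $D$ satisfies (8) with probability $0.99$. On this event $D_0\in\mathcal M_d(\alpha)$. Apply Lemma 7(1) in every direction. In the new coordinates, every member of $\mathcal M_d(\alpha)$ that satisfies (8) has
$$C_0^{-1}I\preceq\Sigma\preceq C_0I,\qquad\|\mu\|\le C_0(\alpha+\rho).\tag{10}$$
By Lemma 13(1), Fact 5 and the independence of the batches, $D$ satisfies both (8) and (9) with probability at least $0.97$. Condition on this event. Then $D'\in\mathcal M_d(\alpha)$, and both $D$ and $D'$ obey (10). Let $\mu'$ be the clean mean of $D'$. By (10), it suffices to bound $\|\mu-\mu'\|$ in the new coordinates.

Put $N=\alpha^2n$. Constraint (8) and Lemma 7(2) give
$$\|\mu-\mu'\|\lesssim\rho+\alpha\big/\sqrt{\log(e+N/d)}.$$
This proves the theorem if $N\ge d^2$. It also does so if $N\le C_3d$ for a large constant $C_3$, since then $\alpha\lesssim\rho$. So assume that $C_3d<N<d^2$. In particular, $d$ is large and $\alpha\ge\rho$.

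**Error Inside $V$** We have $N/p\gtrsim N^{1/4}$. By (9) and Lemma 7(2),
$$\|\mathrm{Proj}_V(\mu-\mu')\|\lesssim\rho+\alpha\big/\sqrt{\log(e+N)}.$$

**Error Outside $V$** The subspace and the Gaussian of Lemma 13(3) are candidates in Step 2. Together with (9), this shows that $D^w$ and $(D')^w$ are both within
$$\eta=O(\rho+\alpha d^{-1/8})$$
of $\Gamma$ in $d_{V^\perp}$.

By Lemma 13(2), both are mean-shift mixtures with rate at most $\alpha^*=\alpha(1+O(d^{-1/2}))$. Since $d$ is large, $\alpha^*$ is bounded away from $1/2$ and $\eta$ is small. By (10), their clean means are within $O(\alpha d^{-1/2})$ of $\mu$ and $\mu'$, respectively.

Fix a unit $v\perp V$. By Lemma 7(1), the marginal of $\Gamma$ along $v$ has variance of order one. Standardize this marginal, and apply Proposition 12 to the marginals of both reweighted mixtures. The triangle inequality gives
$$|v^\top(\mu-\mu')|\lesssim\Psi_{\alpha^*}(\eta)+\alpha d^{-1/2}\lesssim\Psi_\alpha(\rho)+\alpha d^{-1/96}.$$
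The last step uses that all exponents in $\Psi$ lie in $[1/12,1]$, and that its last four terms vanish unless $\alpha\ge1/4$.

Finally, $d^{-1/96}\lesssim1/\sqrt{\log(e+N)}$ because $N<d^2$. Adding the two errors concludes the proof of Theorem 2. ∎

**Proof of the upper bound in Theorem 3** Run Algorithm 1 with $w\equiv1$, $p=\min(k,d)$, and fits taken from $\mathcal M_{d,k}$. The rounding of $\alpha$, the good event and (10) are as before.

Lemma 7(3) and (9) bound the error inside $V$ by $O(n^{-1/(4k+4)})$.

The vectors $z-\mu$, for $z$ in the support of $Q$, lie in a $p$-dimensional subspace. The marginals of $D$ orthogonal to it are exactly those of $\mathcal N(\mu,\Sigma)$. Hence $D$ and $D'$ are both within $O(\rho)$ of $\Gamma$ in $d_{V^\perp}$. Proposition 12 then bounds the error outside $V$ by $O(\Psi_\alpha(\rho))$. ∎

## Appendix A. Omitted Proofs for Section 2

Fitting a model in the halfspace distance $d_H$ goes back to Donoho and Liu (1988). This appendix proves the statements that convert such fits into error bounds.

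**Proof of Fact 5** The halfspaces with normal in $V$, together with $\mathbb R^d$, form a class of VC dimension $O(p)$. The maximal inequality with envelope $w$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives
$$\mathbb E\sup_S\Big|\int_Sw\,d(\hat D-D)\Big|\le C\sqrt{p\,\mathbb E_Dw^2/n}.$$
The distance $d_V(\hat D^w,D^w)$ is at most twice this supremum divided by $\mathbb E_Dw$. Now apply Markov's inequality. ∎

**Proof of Lemma 6** By translation, assume that $f(z)=P(z)e^{iTz-z^2/4}$. Let $\phi_v$ be the density of $\mathcal N(0,v)$, extended to $\mathbb C$. Then
$$f(z)=\sqrt{4\pi}\,e^{-T^2}P(z)\phi_2(z-2iT)=e^{-T^2}\sum_{j\le\ell}c_j\phi_2^{(j)}(z-2iT),$$
where $|c_j|\le C_\ell|P|(1+|T|)^\ell$.

Define $F$ by the last expression with $\phi_{2-\sigma^2}$ in place of $\phi_2$. Then $F*\phi_{\sigma^2}=f$, so $\int f\,d(\nu-\nu')=\int F\,d(A-A')$. Integration by parts bounds this by $d_K(A,A')\int|F'|$.

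For $1\le v\le2$ we have $|\phi_v^{(j)}(z-2iT)|\le C_j(1+|z|+|T|)^je^{2T^2}\phi_v(z)$. Hence
$$\int|F'|\le C_\ell|P|(1+|T|)^{2\ell+1}e^{T^2}\le C'_\ell|P|e^{2T^2}.\qquad∎$$

**Proof of Lemma 7** By symmetry and translation, assume that $\sigma\ge\sigma'$ and $\mu=0$. Let $\nu,\nu'$ be the two mixing measures. Put $s=\sigma^2-\sigma'^2$ and $\nu_s=\nu*\mathcal N(0,s)$. Whenever $\sigma\le1$, Lemma 6 applies to $\nu_s$ and $\nu'$.

**Item 1** The total variation distance $\theta$ between the clean components is attained on an interval or its complement. Comparing $A$ and $A'$ on that set gives $(1-\alpha)\theta\le\alpha+2\eta$. So $\theta$ is bounded away from $1$. The Hellinger affinity of the clean components,
$$\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\,\exp\Big(-\frac{\mu'^2}{4(\sigma^2+\sigma'^2)}\Big),$$
is at least $1-\theta$. Thus $\sigma'\asymp\sigma$ and $|\mu'|\lesssim\sigma$. Testing on the half-line $(-\infty,\mu']$ now gives $|\mu'|/\sigma\lesssim\theta\lesssim\alpha+\eta$.

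**Item 2** By item 1, we may assume that $\alpha/\eta$ exceeds a large constant. Rescale so that $\sigma\le1$ is a constant small enough that $(1-\alpha)e^{-\mu'^2/4}\ge1/2$. Let $\Phi_1(T)$ and $\Phi_2(T)$ be the integrals of $f(z)=e^{iTz-z^2/4}$ against $\nu_s$ and $\nu'$. We have
$$\mathbb Ef(z+\sqrt sG)=(1+s/2)^{-1/2}e^{-sT^2/(2+s)}\exp\Big(\frac{iTz}{1+s/2}-\frac{z^2}{4+2s}\Big).$$
So $\Phi_1(T)$ is a positive multiple of a number within $\alpha$ of $1-\alpha$. Likewise, $e^{-iT\mu'}\Phi_2(T)$ is within $\alpha$ of a real number that is at least $1/2$. Both therefore have argument $O(\alpha)$, and $|\Phi_2(T)|\gtrsim1$.

For $0\le T\le T_0:=\frac12\sqrt{\log(\alpha/\eta)}$, Lemma 6 gives $|\Phi_1/\Phi_2-1|\le C\sqrt{\alpha\eta}\le\alpha$. The identity
$$T\mu'=\arg\Phi_1-\arg(\Phi_1/\Phi_2)-\arg(e^{-iT\mu'}\Phi_2)$$
holds modulo $2\pi$. All three principal arguments are continuous in $T$ and vanish at $T=0$, so it holds exactly. Taking $T=T_0$ gives $|\mu'|\lesssim\alpha/T_0$.

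**Item 3** Rescale so that $\sigma=1$, and assume that $\mu'\ne0$. List the atoms of $\nu'$ as $y_0=\mu',y_1,\dots,y_k$, with repetitions if needed. We apply Lemma 6 twice, with $f(z)=P(z)e^{-z^2/4}$.

First take $P(z)=\prod_j(z-y_j)^2/(1+y_j^2)$. Then $|P|\lesssim1$ and $\int f\,d\nu'=0$, so $\mathbb Ef(\sqrt sG)\lesssim\eta$. For a small constant $c$, with constant probability we have $|G|\le1$ and $|\sqrt sG-y_j|\ge c\sqrt s$ for all $j$. On this event $|\sqrt sG-y_j|\gtrsim\sqrt s(1+|y_j|)$. Hence $s^{k+1}\lesssim\eta$.

Next let $L$ be a large constant. One of the $k+1$ open intervals $(|\mu'|L^{-i-1},|\mu'|L^{-i})$, for $0\le i\le k$, contains no $|y_j|$. Call it $(r/L,r)$, so that $r\asymp|\mu'|\lesssim1$. If $r\le L\sqrt s$, we are done.

Otherwise take $P(z)=\prod_{|y_j|\ge r}(1-z/y_j)^2$, for which $|P|\lesssim r^{-2k-2}$. Now $f$ vanishes at $\mu'$, and
$$\int f\,d\nu'\le\alpha(1+1/L)^{2k+2},\qquad\int f\,d\nu_s\ge(1-\alpha)\,\mathbb E\Big[(1-|G|/L)_+^{2k+2}e^{-CG^2/L^2}\Big].$$
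For large $L$, these integrals differ by at least $(1-2\bar\alpha)/2$. Lemma 6 then gives $r^{2k+2}\lesssim\eta$. ∎

## Appendix B. Omitted Proofs for Section 3

**Proof of Lemma 11** It suffices to treat $d=1$, since we can append standard Gaussian coordinates. Let $A,A'$ be Gaussian mixtures with bounded centers and variances at most $1$. If $A'\ge\frac12\mathcal N(0,1)$, Parseval's identity gives
$$\chi^2(A\|A')\le2\sum_j\big(\mathbb E_Ah_j-\mathbb E_{A'}h_j\big)^2.\tag{11}$$
By Le Cam's method, it is enough to make this at most $1/(20n)$.

**Arbitrary Shifts** Put $L=\lceil\log(e+\alpha^2n)\rceil+7$, $R=\sqrt L/e$ and $\epsilon=\alpha R/L$. For $\deg P\le L$, Bernstein's inequality gives
$$|P(\epsilon)-P(0)|\le\frac{2L\epsilon}R\max_{[-R,R]}|P|=2\alpha\max_{[-R,R]}|P|.$$
By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P(\epsilon)-P(0)$ is represented by a signed measure $\tau=\tau_+-\tau_-$ on $[-R,R]$. Its two parts have equal mass, at most $\alpha$. For the appropriate $c_0\ge0$,
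$$\nu=(1-\alpha)(\delta_\epsilon+\tau_-)+c_0\delta_0,\qquad\nu'=(1-\alpha)(\delta_0+\tau_+)+c_0\delta_0$$
are probability measures. Their first $L$ moments agree, and their $j$th moments differ by at most $3\alpha R^j$.

Convolve both with $\mathcal N(0,1)$. By (1), the right-hand side of (11) is at most
$$18\alpha^2\sum_{j>L}R^{2j}/j!\le18\alpha^2e^{-L}\le1/(20n).$$
The clean means differ by $\epsilon=\alpha/(e\sqrt L)$.

**At Most $k$ Shifts** Let $\nu_0=(1-\beta)\delta_0+\frac\beta k\sum_{j=1}^k\delta_j$ and $f(z)=z\prod_{j=1}^k(z-j)^2$. Since $f''(0)<0$, we can fix $0<\beta<\underline\alpha$ with $\int f''\,d\nu_0<0$.

Let $\nu_s$ be the $(k+1)$-point Gauss quadrature of $\nu_0*\mathcal N(0,s)$. As $s\to0$, its nodes and weights tend to those of $\nu_0$. Since $\deg f=2k+1$, for small $s$ we have
$$\int f\,d\nu_s=\frac s2\int f''\,d\nu_0+O(s^2)<0.$$
But $f\ge0$ on $[0,\infty)$. So for a small fixed $s$, the node $y$ of $\nu_s$ near zero is negative, and its weight exceeds $1-\underline\alpha$.

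Let $Y_0\sim\nu_0$ and $Y\sim\nu_s$. Let $A'$ be the law of $\epsilon Y_0+G$, and let $A$ be the law of $\epsilon Y+\sqrt{1-\epsilon^2s}\,G$. Both lie in $\mathcal M_{1,k}(\alpha)$, and they share their first $2k+1$ moments. By (1), their $j$th Hermite moments are at most $(C\epsilon)^j$ in absolute value. So the right-hand side of (11) is $O(\epsilon^{4k+4})$.

Take $\epsilon=cn^{-1/(4k+4)}$ for a small constant $c$. The clean means differ by $\epsilon|y|$, which concludes the proof of Lemma 11. ∎
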